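# On the gap between marginal regression and the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemitabar, Amini and Talwalkar conjectured that if marginal regression (MR) recovers a fixed support for every vector of signs, then the Lasso incoherence constant of that support is less than one. We disprove the conjecture and determine by how much it fails. Fix any $\kappa>1$, and consider correlation matrices with condition number at most $\kappa$ on which population MR succeeds in this sense, for a support of size $s$. Up to factors depending only on $\kappa$, their largest Lasso incoherence constant is

$$
\sqrt s\,\exp\Bigg(-\sqrt{2\log s\cdot\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}\,\Bigg).
$$

We also construct nearly orthogonal designs on which MR always succeeds for sign vectors, while for almost all of them the population Lasso selects the wrong set at every positive penalty. When the coefficient magnitudes may differ by a factor $R\in(1,2)$, the conjectured implication holds below a critical condition number. We show that this number exceeds one by an amount of order $\sqrt{R-1}/(2-R)$, and we find the sharp constant as $R\downarrow1$.

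**Keywords:** Marginal regression; Lasso; irrepresentable condition; support recovery; condition number

## 1 Introduction

Marginal regression (MR) selects the covariates that are most correlated with the response. Unlike the Lasso, it makes no adjustment for dependence among the covariates. One therefore expects that a design on which MR works for all sign patterns is also a design on which the Lasso works.

Kazemitabar, Amini and Talwalkar (2019), cited below as KAT, made this expectation precise. They fix a support $S$ of size $s$ and bound the ratio of the nonzero coefficient magnitudes by a *spread* $R$. They prove that a condition called *MR incoherence* is sufficient for uniform recovery, and that it is necessary when $R\ge2$ or the on-support covariates are uncorrelated. Their Conjecture 1 states that uniform recovery by MR, even at $R=1$, forces the Lasso incoherence condition

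$$
L_S(\Sigma):=\max_{k\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sk}\|_1<1,
$$

where $\Sigma$ is the covariance matrix of the covariates.

Our main contribution is to determine how much the success of MR says about $L_S(\Sigma)$. A bounded condition number already gives $L_S(\Sigma)=O(\sqrt s)$. We show that recovery of all sign vectors improves this bound by a factor $\exp(\Theta(\sqrt{\log s}))$ and no more. Our upper and lower bounds agree up to a constant factor for each fixed condition number. The analysis has the following consequences.

- The conjecture fails by a factor $s^{1/2-o(1)}$ in every fixed operator-norm neighborhood of the identity (Theorem 1(a)).
- The failure remains polynomial in $s$ if MR must tolerate a fixed spread close to one and a small fixed slack. We determine the first-order effect of these two parameters on the exponent (Theorem 1(b)).
- There are nearly orthogonal Gaussian designs on which MR recovers any given sign vector's support from $O(s\log p)$ samples, with $p$ covariates and bounded noise variance. On the same designs, the population Lasso fails at every positive penalty for all but an exponentially small fraction of sign vectors (Theorem 2).
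- For $1<R<2$, the implication is true up to a condition number $1+\Theta(\sqrt{R-1}/(2-R))$. As $R\downarrow1$, the threshold is $1+(2+o(1))\sqrt{R-1}$. The same estimates describe how far the necessity of MR incoherence extends below $R=2$ (Theorem 3).

The examples use a parity effect. An on-support marginal covariance can take the wrong sign without ever being zero, because it is an odd multiple of a fixed number. We arrange this at every internal vertex of a tree. The upper bound shows that no other design does better: a column of $\Sigma_{SS}$ with large $\ell_1$ norm forces every $\Sigma_{Sk}$, $k\notin S$, to be close to a multiple of that column.

**Related work.** The role of $L_S(\Sigma)$ in sign recovery by the Lasso was established by Zhao and Yu (2006) and Wainwright (2009), among others. Tropp (2004) established its role for orthogonal matching pursuit. Eigenvalue conditions are well known to be less demanding; see van de Geer and Bühlmann (2009).

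Genovese, Jin and Wasserman (2009, Section 2.3) show that neither MR nor the Lasso dominates for an individual coefficient vector. They prove the conjectured implication when $\Sigma_{SS}=I$. They also observe, for the all-ones vector, that a small eigenvalue can hurt the Lasso without hurting MR. Example 1 below is a version of that observation for all signs. Our main examples have no small eigenvalue.

Wang, Leng and Dunson (2015) characterize *signed* recovery by MR over *all* sparse supports. Their Theorem 4 deduces the irrepresentable condition when the spread exceeds $\sqrt s$ divided by a sparse eigenvalue bound. Proposition 1 below needs neither sign recovery nor a large spread. We know of no earlier published counterexample to the conjecture of KAT, or of an upper bound of order $o(\sqrt s)$ under its hypothesis and a bounded condition number.

We borrow three classical ideas. The Chebyshev approximation of an inverse follows Demko, Moss and Smith (1984). The spectral calculations on trees go back to Kesten (1959). Rounding through the vertices of a polytope is the device of Beck and Fiala (1981).

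**Notation.** For a matrix $A$, we write $\|A\|_q$ for its $\ell_q$ operator norm, so $\|A\|_1$ is the largest absolute column sum. For positive definite $A$, $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. Subscripts by sets denote subvectors and submatrices, and $e_j$ is a coordinate vector. When we choose a sign vector to match a given vector, zero entries receive the sign $+1$. Logarithms are natural.

## 2 Selection by marginal regression and by the Lasso

We first compare the two methods when the covariances are known. We then turn to typical sign vectors and finite samples. Proofs are in the appendices.

### 2.1 The gap at the population level

Let $Y=\beta^TX+\varepsilon$, where $X\in\mathbb R^p$ is centered and the noise $\varepsilon$ is centered and uncorrelated with $X$. Throughout, $\Sigma=\operatorname{cov}(X)$ is positive definite with unit diagonal, and the support $S$ has size $1\le s<p$. The *score* of covariate $j$ is $|\operatorname{cov}(X_j,Y)|=|(\Sigma\beta)_j|$. Population MR returns the $s$ covariates with the largest scores. For $R\ge1$, put

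$$
B_{S,R}=\{\beta\in\mathbb R^p:\ \beta_{S^c}=0,\ \ 1\le|\beta_j|\le R\text{ for } j\in S\}.
$$

**Definition 1 (Uniform recovery).** For a slack $\delta\ge0$, we write $\Sigma\in\operatorname{Rec}_S(\delta;R)$ if

$$
\max_{k\notin S}|(\Sigma\beta)_k|+\delta<\min_{j\in S}|(\Sigma\beta)_j|\qquad\text{for all }\beta\in B_{S,R}. \tag{1}
$$

By homogeneity, $\operatorname{Rec}_S(0;R)$ is condition (F1) of KAT, and $\operatorname{Rec}_S(0;1)$ is their (F2). Their Lemma 4 identifies their condition (F3) with $L_S(\Sigma)<1$. The conjecture is that (F2) implies (F3). Without a restriction on conditioning, (F2) gives no bound on $L_S(\Sigma)$ at all.

**Example 1 (Three nearly collinear covariates).** Let $p=4$, $S=\{1,2,3\}$ and $0<\eta<1/4$. With $J_3$ the all-ones matrix, set

$$
\Sigma_{SS}=(1-\eta)J_3+\eta I,\qquad \Sigma_{S4}=\tfrac12\sqrt\eta\,(1,-1,0)^T.
$$

The Schur complement of $\Sigma_{SS}$ is $1/2$, so $\Sigma$ is positive definite. A sum of three signs is odd. Hence, for any sign vector, each on-support score is at least $1-2\eta>1/2$, while the off-support score is at most $\sqrt\eta<1/2$. Thus (F2) holds, but $L_S(\Sigma)=\eta^{-1/2}$.

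One might hope to repair the conjecture by excluding collinearity, or by replacing the bound $1$ with a slowly growing function of $s$. The following quantity measures what such repairs can achieve.

**Definition 2 (Worst-case gap).** Let $\Lambda_s(\kappa;R,\delta)$ be the supremum of $L_S(\Sigma)$ over all $p$, all $S$ of size $s$, and all $\Sigma\in\operatorname{Rec}_S(\delta;R)$ with $\operatorname{cond}(\Sigma)\le\kappa$.

If the recovery requirement is dropped, the supremum has order $\sqrt s$. Indeed, $w=\Sigma_{SS}^{-1}\Sigma_{Sk}$ satisfies $w^T\Sigma_{SS}w<1$, so $\|w\|_1\le\sqrt{\kappa s}$. This order is attained with $\Sigma_{SS}=I$ and a constant vector $\Sigma_{Sk}$. Our main result gives the order when the requirement is kept.

**Theorem 1 (Size of the gap).** *Fix $\kappa>1$ and let*

$$
\ell=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

*There are positive constants $c$, $C$ and $\theta_0<1/C$, depending only on $\kappa$, for which the following hold.*

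*(a) For every $s\ge1$,*

$$
c\sqrt s\,e^{-\sqrt{2\ell\log s}}\ \le\ \Lambda_s(\kappa;1,0)\ \le\ C\sqrt s\,e^{-\sqrt{2\ell\log s}}.
$$

*(b) Fix $R\ge1$ and $\delta\ge0$ such that $\theta:=\delta+\sqrt{R-1}$ lies in $(0,\theta_0]$. Then all limit points of $\log\Lambda_s(\kappa;R,\delta)/\log s$, as $s\to\infty$, lie in*

$$
\left[\frac12-\frac{\ell}{2\log(1/(C\theta))},\ \ \frac12-\frac{\ell}{2\log(C/\theta)}\right].
$$

*The lower bounds are attained with $p=s+1$. The upper bounds need only $\operatorname{cond}(\Sigma_{SS})\le\kappa$.*

The formula comes from a trade-off in $N=\|\Sigma_{SS}\|_1$. A large $N$ lets $\Sigma_{SS}^{-1}$ expand $\ell_1$ norms by about $s^{1/2-\ell/(2\log N)}$. On the other hand, (1) forces $\Sigma_{Sk}$ to lie within $\ell_1$ distance $O(1/N)$ of a multiple of one column of $\Sigma_{SS}$, and only this remainder is expanded. The product of the two factors is largest when $\log N$ is about $\sqrt{\ell\log s/2}$. Spread and slack impose the further constraint $N=O(1/\theta)$, which leads to part (b).

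### 2.2 The gap for typical signs and under sampling

The constant $L_S(\Sigma)$ concerns the worst sign pattern, and it governs recovery of signs as well as of the support. The separation between the two methods depends on neither feature.

The population Lasso minimizes $\frac12\mathbb E(Y-X^T\beta')^2+\lambda\|\beta'\|_1$ over $\beta'$. The sample Lasso and sample MR replace expectations by averages over $n$ independent observations. For these sample versions we assume $X\sim N(0,\Sigma)$ and independent noise $\varepsilon\sim N(0,\sigma^2)$.

**Theorem 2 (Separation for typical signs).** *For every $\epsilon\in(0,1)$ there are $R>1$ and $\delta,c,C>0$ with the following property. For all sufficiently large $s$ and all $p\ge2s$, there are a matrix $\Sigma\in\operatorname{Rec}_S(\delta;R)$ with $\|\Sigma-I\|_2\le\epsilon$ and a set $\mathcal B\subset B_{S,1}$ of size at least $(1-e^{-cs})2^s$ such that:*

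*(a) For every $\beta\in\mathcal B$ and every $\lambda>0$, the support of the population Lasso differs from $S$.*

*(b) For every $\beta\in\mathcal B$, every $n$ and every nonrandom $\lambda>0$, the probability that some sample Lasso solution has the support and signs of $\beta$ is at most $e^{-cs}$.*

*(c) For every $\beta\in B_{S,R}$, sample MR returns $S$ with probability at least $1-2/p$ whenever $n\ge C(s+\sigma^2)\log p$.*

These designs satisfy the restricted isometry property of every order with constant $\epsilon$. The theorem concerns the set selected by the Lasso. It makes no claim about estimation error or about thresholded versions of the Lasso.

## 3 Taxonomy of the regimes where the implication holds

We now ask when recovery by MR does imply Lasso incoherence. With zero slack, the MR incoherence condition of KAT can be written as

$$
R\sum_{i\in S\setminus\{j\}}|\Sigma_{ij}\pm\Sigma_{ik}|<1\pm\Sigma_{jk}\qquad(j\in S,\ k\notin S), \tag{2}
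$$

with the same sign on both sides. The starting point is that a counterexample cannot have a strictly diagonally dominant on-support block.

**Lemma 1.** *Let $R\ge1$. If $\Sigma\in\operatorname{Rec}_S(0;R)$ and $\|\Sigma_{SS}\|_1<2$, then (2) holds and $L_S(\Sigma)<1$.*

For $R\ge2$, the norm bound follows from recovery (Lemma 5), so the implication holds for every design. For $R=1$, Theorem 1 shows that no bound $\kappa>1$ on the condition number suffices. The next result describes the range in between.

**Theorem 3 (Critical condition number).** *Let $1<R<2$.*

*(a) If $\Sigma\in\operatorname{Rec}_S(0;R)$ and*

$$
\operatorname{cond}(\Sigma_{SS})\le1+\max\Big\{2,\frac1{2-R}\Big\}\sqrt{R-1},
$$

*then (2) holds and $L_S(\Sigma)<1$.*

*(b) There is a bounded function $C(R)$ on $(1,2)$, with $C(R)\to2$ as $R\downarrow1$, such that the following holds. If*

$$
\kappa>1+C(R)\frac{\sqrt{R-1}}{2-R},
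$$

*then $\Lambda_s(\kappa;R,0)\ge s^\alpha$ for some $\alpha=\alpha(R,\kappa)>0$ and all sufficiently large $s$.*

Averaging the two inequalities in (2) gives $\|\Sigma_{SS}\|_1<2$. By Lemma 1, the designs in part (b) therefore violate MR incoherence, although MR succeeds on them. So Theorem 3 also locates the limit of the necessity statement in Theorem 1(b) of KAT.

The conjecture concerns one fixed support. It becomes true if recovery is required on all supports of the given size.

**Proposition 1.** *Let $R\ge1$ and $1\le s<p$. If $\Sigma\in\operatorname{Rec}_S(0;R)$ for every $S$ of size $s$, then (2) holds and $L_S(\Sigma)<1$ for every such $S$.*

The following table collects these results.

| Recovery assumed | Conditioning | Worst-case $L_S(\Sigma)$ |
|---|---|---|
| One support, $R=1$ | Any fixed $\kappa>1$ | Of order $\sqrt s\,e^{-\sqrt{2\ell\log s}}$ |
| One support, $1<R<2$ | As in Theorem 3(b) | At least $s^\alpha$ for large $s$ |
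| One support, $1<R<2$ | As in Theorem 3(a) | Below 1 on every design |
| One support, $R\ge2$ | Unrestricted | Below 1 on every design |
| All supports of size $s$, $R\ge1$ | Unrestricted | Below 1 on every design |

## 4 Discussion and extensions

For a fixed support and spread below two, the Lasso does not dominate MR in uniform recovery. MR needs the on-support covariances to be large in absolute value, but it does not need their signs to be correct. Theorem 1 measures what this freedom is worth on well-conditioned designs.

Two finer questions remain open. For fixed $R$, $\delta$ and $\kappa$, Theorem 1(b) confines the growth exponent to an interval of length $O(1/\log^2\theta)$ but does not identify it. Theorem 3 determines the critical condition number sharply as $R\downarrow1$, but elsewhere only up to an absolute factor in its excess over one.

## References

- J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.
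- R. Bhatia and C. Davis (2000). A better bound on the variance. *American Mathematical Monthly* 107, 353–357.
- S. Demko, W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.
- C. R. Genovese, J. Jin and L. Wasserman (2009). Revisiting marginal regression. arXiv:0911.4080. See also the same authors with Z. Yao, A comparison of the lasso and marginal regression, *JMLR* 13 (2012), 2107–2143.
- S. J. Kazemitabar, A. A. Amini and A. Talwalkar (2019). On the support recovery of marginal regression. arXiv:1903.09488.
- H. Kesten (1959). Symmetric random walks on groups. *Transactions of the AMS* 92, 336–354.
- J. A. Tropp (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* 50, 2231–2242.
- S. van de Geer and P. Bühlmann (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* 3, 1360–1392.
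- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- M. J. Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.
- X. Wang, C. Leng and D. B. Dunson (2015). On the consistency theory of high dimensional variable screening. arXiv:1502.06895.
- P. Zhao and B. Yu (2006). On model selection consistency of Lasso. *JMLR* 7, 2541–2563.

## A Tree designs

Let $W$ be the adjacency matrix of a finite rooted tree with nonnegative edge weights. The edges from even levels to their children form disjoint stars, and so do the edges from odd levels. The operator norm of a star is the Euclidean norm of its weights. If $x_{\rm even}$ and $x_{\rm odd}$ are the largest such norms in the two families, then

$$
\|W\|_2\le x_{\rm even}+x_{\rm odd}. \tag{3}
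$$

If $\|W\|_2\le x<1$, then $\Sigma=I-W$ is a correlation matrix with condition number at most $(1+x)/(1-x)$, and

$$
\Sigma_{SS}^{-1}=\sum_{i\ge0}W_{SS}^i. \tag{4}
$$

When $S$ is a subtree, each entry of this inverse is at least the product of the weights on the corresponding path.

We will *pad* designs by adding uncorrelated covariates to $S$ or to $S^c$. Padding changes none of $\operatorname{cond}(\Sigma)$, $\|\Sigma-I\|_2$ and $L_S(\Sigma)$. New on-support scores are at least $1$, and new off-support scores are zero. In each construction below, every off-support score plus the slack is less than $1$, so padding preserves (1).

### A.1 The parity tree

Fix $\kappa>1$, and note that

$$
\cosh\ell=\frac{\kappa+1}{\kappa-1},\qquad \sinh\ell=\frac{2\sqrt\kappa}{\kappa-1}.
$$

Given integers $d\ge2$ and $h\ge1$, let $m$ be the smallest integer such that

$$
m\ge2\sqrt d\cosh\ell,\qquad m\equiv d\pmod 2.
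$$

Let $S$ be the tree with levels $0,\dots,h$ in which the root $o$ has $d-1$ children and each vertex on levels $1,\dots,h-1$ has $d$ children. Then $|S|=d^h$. Give every edge the weight $1/m$. Attach one off-support vertex $k$ as a further child of $o$, with weight $1/(4m)$. Put $\Sigma=I-W$.

**Lemma 2.** *There are $c_0,c_1>0$, depending only on $\kappa$, such that this design has the following properties.*

*(i) $\|\Sigma-I\|_2\le(\kappa-1)/(\kappa+1)$, and hence $\operatorname{cond}(\Sigma)\le\kappa$.*

*(ii) Suppose that $\delta+\sqrt{R-1}\le c_0/\sqrt d$ and $\beta\in B_{S,R}$. Then the off-support score is at most $1/(2m)$, every on-support score exceeds $1/(2m)+\delta$, and $1/(2m)+\delta<1$.*

*(iii) The vector $w=\Sigma_{SS}^{-1}\Sigma_{Sk}$ is nonnegative. Its sums $G_i$ over the levels satisfy $G_0\ge1/(4m)$ and $G_i\ge\frac{d-1}{m}G_{i-1}$.*

*(iv) We have*

$$
L_S(\Sigma)\ge c_1\,d^{(h-1)/2}\exp\Big(-h\ell-\frac{h}{\sqrt d\,\sinh\ell}\Big).
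$$

*Proof.* Each vertex has at most $d$ children, so (3) gives $\|W\|_2\le2\sqrt d/m\le1/\cosh\ell$. This proves (i).

For (ii), note that $3\le m\le2\sqrt d\cosh\ell+2$. For small enough $c_0$, the hypothesis therefore gives

$$
(R-1)(m+d+1)+m\delta<1/2. \tag{5}
$$

In particular, $R<2$ and $\delta<1/(2m)$. The off-support score is at most $R/(4m)\le1/(2m)$.

Let $u\in B_{S,1}$ have the signs of $\beta$. A vertex $j\in S$ on a level less than $h$ has $d-1$ or $d+1$ neighbors in $S$. Since $m\equiv d\pmod2$, the number $m(\Sigma u)_j$ is an odd integer. On level $h$ we have $m|(\Sigma u)_j|\ge m-1\ge1$. As $\|\beta-u\|_\infty\le R-1$, every $j\in S$ satisfies

$$
m|(\Sigma\beta)_j|\ge1-(R-1)(m+d+1)>1/2+m\delta,
$$

by (5). This proves (ii).

Let $g=\Sigma_{SS}^{-1}e_o$, so that $w=-g/(4m)$ for the design as defined so far. Replacing $X_k$ by $-X_k$ changes neither the spectrum nor the scores. We make this replacement part of the design, so that $\Sigma_{ok}=+1/(4m)$ and $w=g/(4m)$; statement (iii) refers to this choice of sign.

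By (4), $g$ is nonnegative and its root entry is at least $1$. By symmetry it has a common value $g_i$ on level $i$, and

$$
mg_i=g_{i-1}+dg_{i+1}\quad(1\le i\le h),\qquad g_{h+1}:=0. \tag{6}
$$

Hence $g_i\ge g_{i-1}/m$, which proves (iii).

Define $\ell'>0$ by $\cosh\ell'=m/(2\sqrt d)$. Convexity of $\cosh$ gives

$$
\ell\le\ell'\le\ell+\frac1{\sqrt d\,\sinh\ell}.
$$

The solution of (6) is

$$
g_i=g_0\,d^{-i/2}\,\frac{\sinh((h+1-i)\ell')}{\sinh((h+1)\ell')}.
$$

Thus $g_h\ge(1-e^{-2\ell})d^{-h/2}e^{-h\ell'}$. Level $h$ has at least $d^h/2$ vertices, so $L_S(\Sigma)\ge d^hg_h/(8m)$. The upper bound on $m$ now gives (iv). ∎

## B Proofs

Throughout this appendix, $A=\Sigma_{SS}$.

### B.1 Proof of Theorem 1

Constants in this subsection depend only on $\kappa$.

**Lower bound in (a).** For large $s$, apply Lemma 2 with

$$
h=\Big\lceil\sqrt{\log s/(2\ell)}\,\Big\rceil,\qquad d=\lfloor s^{1/h}\rfloor,
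$$

and pad the support to size $s$. Since $\log d\sim\sqrt{2\ell\log s}$, we have $h/\sqrt d\to0$. In particular, $d^h\ge s(1+1/d)^{-h}\ge s/2$ for large $s$. Parts (i), (ii) and (iv) give

$$
\Lambda_s(\kappa;1,0)\ge c\sqrt s\,\exp\Big(-\frac{\log s}{2h}-h\ell\Big)\ge ce^{-\ell}\sqrt s\,e^{-\sqrt{2\ell\log s}}.
$$

For the finitely many remaining $s$, a design with a single small nonzero cross-correlation shows that $\Lambda_s>0$. Decreasing $c$ covers these values.

**Lower bound in (b).** Take $d=\lfloor c_0^2/\theta^2\rfloor$ and $h=\lfloor\log s/\log d\rfloor$, and pad. Lemma 2 gives

$$
\liminf_{s\to\infty}\frac{\log\Lambda_s(\kappa;R,\delta)}{\log s}\ge\frac12-\frac{\ell+1/(\sqrt d\sinh\ell)}{\log d}\ge\frac12-\frac{\ell}{\log(d/2)}.
$$

The last step holds once $d$ exceeds a constant, which we ensure by taking $\theta_0$ small. Since $d/2\ge(c_0/(2\theta))^2$, this is the stated bound.

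**Upper bounds.** We use three lemmas, proved in Section B.2. The first is the structural step.

**Lemma 3 (Domination on the cube).** *Let $a,b\in\mathbb R^s$ with $a\ne0$, and let $\delta\ge0$. If $|b^Tu|+\delta\le|a^Tu|$ for all $u\in\{\pm1\}^s$, then*

$$
2\delta+\min_{\gamma\in\mathbb R}\|b-\gamma a\|_1\le\frac{8\|a\|_2^2}{\|a\|_1}.
$$

**Lemma 4 (Norm of the inverse).** *Let $A$ be an $s\times s$ correlation matrix with $\operatorname{cond}(A)\le\kappa$, where $\kappa>1$. Put $K=9\kappa\|A\|_1/(\kappa-1)$. Then, for a constant $C$ depending only on $\kappa$,*

$$
\|A^{-1}\|_1\le C\sqrt s\,\exp\Big(-\frac{\ell\log s}{2\log K}\Big).
$$

**Lemma 5 (Effect of the spread).** *Let $R>1$ and $\Sigma\in\operatorname{Rec}_S(0;R)$. Suppose that column $j$ of $A$ has $\ell_1$ norm $N\ge2$. Then*

$$
N>R+1,\qquad \max_{i\ne j}|A_{ij}|>R-1,\qquad \sum_{i\ne j}A_{ij}^2>\frac{R(R-1)}{(R+1)^2}N^2.
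$$

Let $\Sigma\in\operatorname{Rec}_S(\delta;R)$ with $\operatorname{cond}(A)\le\kappa$. Choose a column $a=Ae_j$ whose $\ell_1$ norm is $N=\|A\|_1\ge1$. The unit diagonal gives $\lambda_{\min}(A)\le1$, so

$$
\|a\|_2^2=(A^2)_{jj}\le\lambda_{\max}(A)\le\kappa,\qquad \|A^{-1}\|_1\ge1.
$$

Fix $k\notin S$ and put $b=\Sigma_{Sk}$. By (1) and Lemma 3, we can write $b=\gamma a+v$ with

$$
2\delta+\|v\|_1\le8\kappa/N. \tag{7}
$$

Applying (1) to the sign vector of $a$ gives $|\gamma|N\le N+\|v\|_1$. Since $A^{-1}b=\gamma e_j+A^{-1}v$,

$$
\|A^{-1}b\|_1\le1+2\|v\|_1\|A^{-1}\|_1\le1+\frac{16\kappa}{N}\|A^{-1}\|_1.
$$

With $K=9\kappa N/(\kappa-1)$, Lemma 4 yields

$$
L_S(\Sigma)\le1+C\sqrt s\,\exp\Big(-\log K-\frac{\ell\log s}{2\log K}\Big). \tag{8}
$$

By the arithmetic–geometric mean inequality, the exponent in (8) is at most $-\sqrt{2\ell\log s}$. The same inequality gives $\sqrt s\,e^{-\sqrt{2\ell\log s}}\ge e^{-\ell}$, so the term $1$ can be absorbed. This proves the upper bound in (a).

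For (b), take $\theta_0\le1$, so that $R\le2$. By (7), $N\delta\le4\kappa$. Also $N\sqrt{R-1}\le3\sqrt\kappa$. This is immediate if $R=1$ or $N<2$, and otherwise it follows from Lemma 5 and $\|a\|_2^2\le\kappa$. Hence $N\le7\kappa/\theta$, and (8) gives

$$
L_S(\Sigma)\le1+C\,s^{\frac12-\frac{\ell}{2\log(C/\theta)}}.
$$

For small enough $\theta_0$ the exponent is positive, and the upper bound in (b) follows. ∎

### B.2 Proofs of auxiliary lemmas for Theorem 1

*Proof of Lemma 3.* After changing the signs of coordinates, we may assume that $a\ge0$. Put

$$
N=\|a\|_1,\qquad \tau=4\|a\|_2^2/N,\qquad H=\{i:a_i>\tau\}.
$$

Then $\|a_H\|_1\le\|a\|_2^2/\tau=N/4$, and so $\|a_{H^c}\|_1\ge3N/4$.

Fix $x\in[-\frac12,\frac12]^s$ with $a^Tx=0$. We construct a random sign vector $u$ such that

$$
\mathbb Eu=x,\qquad \mathbb E|a^Tu|\le\tau. \tag{9}
$$

First choose a random $\xi\in\{\pm1\}^H$ with mean $x_H$. Set $y_H=\xi$ and

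$$
y_i=x_i-\frac{a_H^T(\xi-x_H)}{\|a_{H^c}\|_1}\qquad(i\notin H).
$$

The correction has absolute value at most $(3/2)(N/4)/(3N/4)=1/2$, and it has mean zero. Thus $\mathbb Ey=x$, and $y$ belongs to the polytope

$$
P_\xi=\{z\in[-1,1]^s:\ z_H=\xi,\ a^Tz=0\}.
$$

Next, given $\xi$, choose a random vertex $z$ of $P_\xi$ with mean $y$. A vertex has at most one coordinate in $(-1,1)$, because two such coordinates could be perturbed in both directions while keeping $a^Tz=0$.

If there is no such coordinate, put $u=z$. Otherwise its index $i$ lies outside $H$, and we obtain $u$ by rounding $z_i$ to a random sign with mean $z_i$. Then

$$
\mathbb E\big[\,|a^Tu|\ \big|\ z\big]=a_i(1-z_i^2)\le\tau.
$$

This proves (9).

Taking expectations in the hypothesis gives $|b^Tx|+\delta\le\tau$. By linear programming duality, the maximum of $b^Tx$ over all admissible $x$ equals $\frac12\min_\gamma\|b-\gamma a\|_1$. The lemma follows. ∎

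*Proof of Lemma 4.* Let $\mu=\lambda_{\min}(A)$. Then $\mu\ge1/\kappa$, and the spectrum of $A$ lies in $[\mu,\kappa\mu]$. The symmetric matrix

$$
Z=\frac{(\kappa+1)I-2A/\mu}{\kappa-1}
$$

satisfies $\|Z\|_2\le1$ and $\|Z\|_1\le4\kappa\|A\|_1/(\kappa-1)$. In particular, $2\|Z\|_1+1\le K$.

Let $T_i$ be the Chebyshev polynomials. For $|z|\le1$, the Poisson kernel identity reads

$$
\frac{\sinh\ell}{\cosh\ell-z}=1+2\sum_{i\ge1}e^{-i\ell}T_i(z).
$$

Since $A=\frac{\mu(\kappa-1)}2(I\cosh\ell-Z)$, we obtain

$$
A^{-1}=\frac1{\mu\sqrt\kappa}\Big(I+2\sum_{i\ge1}e^{-i\ell}T_i(Z)\Big).
$$

The recurrence $T_{i+1}(Z)=2ZT_i(Z)-T_{i-1}(Z)$ gives $\|T_i(Z)\|_1\le K^i$. We also have $\|T_i(Z)\|_1\le\sqrt s\,\|T_i(Z)\|_2\le\sqrt s$.

Put $i_*=\log s/(2\log K)$, so that $K^{i_*}=\sqrt s$. Because $e^\ell\le4\kappa/(\kappa-1)$, we have $Ke^{-\ell}\ge2$. Splitting the series at $i_*$ gives

$$
\|A^{-1}\|_1\le2\sqrt\kappa\Big(\sum_{0\le i\le i_*}(Ke^{-\ell})^i+\sqrt s\sum_{i>i_*}e^{-i\ell}\Big)\le2\sqrt\kappa\Big(2+\frac1{1-e^{-\ell}}\Big)\sqrt s\,e^{-i_*\ell}.
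$$

This is the claimed bound. ∎

*Proof of Lemma 5.* Call $\sum_{i\in T}|A_{ij}|$ the mass of a set $T\subset S$. No set has mass in the interval

$$
\mathcal J=\Big[\frac N{R+1},\ \frac{RN}{R+1}\Big].
$$

Indeed, the masses of such a set and its complement would have a ratio in $[1/R,R]$. Give $\beta$ magnitude $1$ on the heavier side, and magnitude equal to the larger mass divided by the smaller on the other side. Choose its signs so that the terms $A_{ij}\beta_i$ are nonnegative on $T$ and nonpositive elsewhere. Then $\beta\in B_{S,R}$ and $(\Sigma\beta)_j=0$, contrary to (1).

The interval $\mathcal J$ contains $N/2\ge1$. The set $\{j\}$ has mass $1$, which must therefore lie to the left of $\mathcal J$. Thus $N>R+1$.

Let $H$ consist of the indices $i\ne j$ for which $|A_{ij}|$ exceeds the length $\frac{R-1}{R+1}N$ of $\mathcal J$. Start with $\{j\}$ and add the other indices outside $H$ one at a time. No step can enter $\mathcal J$ or jump over it. Hence $S\setminus H$ has mass less than $N/(R+1)$, and $H$ has mass greater than $RN/(R+1)$. In particular, $H$ is nonempty. Both remaining claims now follow from the definition of $H$ and $N>R+1$. ∎

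### B.3 Proof of Theorem 2

Apply Lemma 2 with $\kappa=(1+\epsilon)/(1-\epsilon)$. Fix $d$ so large that $(d-1)/m\ge3$, and then fix $h$ with $3^h>8m$. Choose $R>1$ and $\delta>0$ satisfying the hypothesis of part (ii). All these choices depend only on $\epsilon$. By part (iii),

$$
G_h-\sum_{i<h}G_i\ge\frac{G_h}2\ge\frac{3^h}{8m}>1. \tag{10}
$$

Let $\Sigma$ be block diagonal with $M=\lfloor s/d^h\rfloor$ copies of this design, padded to the required $s$ and $p$. Parts (i) and (ii) give $\|\Sigma-I\|_2\le\epsilon$ and $\Sigma\in\operatorname{Rec}_S(\delta;R)$.

Call a copy *positive* if $\beta$ equals $+1$ on all its on-support vertices. For uniform random signs, the copies are positive independently, each with probability $q=2^{-d^h}$. Let $\mathcal B$ be the set of sign vectors with at least $qM/2$ positive copies. By Chernoff's bound, its complement has probability at most $e^{-qM/8}$.

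**(a)** Up to a constant, the population objective is

$$
\tfrac12(\beta'-\beta)^T\Sigma(\beta'-\beta)+\lambda\|\beta'\|_1.
$$

It is strictly convex and separates over the blocks. On a positive copy, it is invariant under the automorphisms of the rooted on-support tree. Its unique minimizer $\widetilde\beta$ is therefore constant on each level of that copy.

Suppose that $\widetilde\beta$ has support $S$, and put $u=\operatorname{sign}(\widetilde\beta_S)$. Let $k$ be the off-support vertex of a positive copy, and put $w_k=A^{-1}\Sigma_{Sk}$. The optimality conditions give

$$
A(\widetilde\beta_S-\beta_S)=-\lambda u,\qquad |\Sigma_{kS}(\widetilde\beta_S-\beta_S)|\le\lambda.
$$

Hence $|w_k^Tu|\le1$. But $w_k$ is supported on this copy, and $u$ is constant on its last level. So (10) gives $|w_k^Tu|>1$, a contradiction.

**(b)** We use the conditioning argument of Wainwright (2009). Write $\mathbf X$ and $\mathbf y$ for the data. Let $r$ be the residual vector of the sample Lasso restricted to the columns in $S$. The fitted values of this problem are unique, so $r$ is a function of $(\mathbf X_S,\mathbf y)$.

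If a solution of the full problem has the support and signs of $\beta$, then it also solves the restricted problem. Its optimality conditions are

$$
\frac{\mathbf X_S^Tr}{n\lambda}=\beta_S,\qquad \frac{|\mathbf X_k^Tr|}{n\lambda}\le1\quad(k\notin S). \tag{11}
$$

Write $\mathbf X_k=\mathbf X_Sw_k+E_k$. The vectors $E_k$ are centered Gaussian, independent across copies, and independent of $(\mathbf X_S,\mathbf y)$. On a positive copy, $w_k^T\beta_S>1$ by (10), so (11) requires $E_k^Tr<0$. Given $(\mathbf X_S,\mathbf y)$, these events are independent and each has probability at most $1/2$. The probability of (11) is therefore at most $2^{-qM/2}$.

**(c)** This is the concentration argument in Lemma 3 of KAT. Since $\operatorname{var}(Y)\le2R^2s+\sigma^2$, each product $X_jY$ has subexponential norm $O(\sqrt{s+\sigma^2})$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a union bound give

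$$
\mathbb P\big(\|\mathbf X^T\mathbf y/n-\Sigma\beta\|_\infty>\delta/2\big)\le2p\exp\Big(-\frac{c'n\delta^2}{s+\sigma^2}\Big)
$$

for an absolute constant $c'>0$, where we used $R<2$ and $\delta<1$. The right side is at most $2/p$ for the stated $n$. Outside this event, (1) shows that sample MR returns $S$. ∎

### B.4 Proof of Theorem 3

Put $t=R-1\in(0,1)$.

**(a)** By Lemma 1, it suffices to exclude $\|A\|_1\ge2$. Suppose that column $j$ has $\ell_1$ norm at least $2$. Put $\kappa=\operatorname{cond}(A)$ and $\mu=\lambda_{\min}(A)$. Lemma 5 gives

$$
\sum_{i\ne j}A_{ij}^2>t,\qquad \max_{i\ne j}|A_{ij}|>t.
$$

As in Bhatia and Davis (2000), the $(j,j)$ entry of $(A-\mu I)(\kappa\mu I-A)\succeq0$ yields

$$
\sum_{i\ne j}A_{ij}^2\le(1-\mu)(\kappa\mu-1)\le\frac{(\kappa-1)^2}{4\kappa}.
$$

Hence $\kappa-1>2\sqrt t$.

A $2\times2$ principal submatrix containing an off-diagonal entry of magnitude greater than $t$ shows that $\kappa-1>2t/(1-t)$. Using the first bound for $t\le1/2$ and the second for $t>1/2$, we also get $\kappa-1>\sqrt t/(1-t)$. Together these contradict the hypothesis.

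**(b)** In each of two cases, we construct a sequence of designs in $\operatorname{Rec}_S(0;R)$, indexed by $h$, with condition number at most $\kappa$. Their support sizes grow at most exponentially in $h$, and their incoherence constants grow at least exponentially. Taking the largest design that fits and padding then gives the bound $s^\alpha$ for all large $s$.

*Case $t\le1/9$.* Put $m=\lfloor1/t\rfloor-2$. Then $m\ge7$ and $t\le1/(m+2)$. Let $D>4m(m+2)$ be an integer, and put $\nu=(1-2/m)/D$. Form a tree with levels $0,\dots,2h+1$ as follows.

- The root is the only off-support vertex. It has one child, with edge weight $\nu$.
- Each vertex on an odd level less than $2h+1$ has $m+3$ children, with weights $1/m$.
- Each vertex on a positive even level has $D$ children, with weights $\nu$.

Let $\Sigma=I-W$. By (3),

$$
\|W\|_2\le x+D^{-1/2},\qquad x:=\frac{\sqrt{m+3}}m<\frac12.
$$

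If $\kappa>(1+x)/(1-x)$, we can therefore fix $D$ so that $\operatorname{cond}(\Sigma)\le\kappa$ for all $h$. This corresponds to

$$
C(R)=\frac{2x}{1-x}\cdot\frac{1-t}{\sqrt t},
$$

which is bounded and tends to $2$ as $t\downarrow0$.

To check recovery, write $\beta_S=(1+t/2)u+\xi$, where $u$ is a sign vector and $\|\xi\|_\infty\le t/2$. At a non-leaf vertex $j$ on an odd level, the integer $mu_j-\sum_{i\text{ child of }j}u_i$ is odd. The parent contributes at most $2\nu$, so the score of $j$ is at least

$$
\frac{1+t/2-(2m+3)t/2}{m}-2\nu\ \ge\ \frac1{m(m+2)}-2\nu.
$$

On a positive even level, the score is at least

$$
1-R\Big(1-\frac1m\Big)\ge\frac3{m(m+2)}.
$$

A leaf has score at least $1-2\nu$, and the off-support score is at most $2\nu$. Since $4\nu<1/(m(m+2))$, condition (1) holds with $\delta=0$.

The support has size at most $2((m+3)D)^h$. Summing (4) over the leaves gives

$$
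L_S(\Sigma)\ge\nu\Big(\frac{(m+3)(m-2)}{m^2}\Big)^h.
$$

The base exceeds $1$ because $m\ge7$.

*Case $t>1/9$.* Let $Q=I-W$ for the complete $64$-ary tree of height $h$, with root $o$ and all weights $1/32$. It has at most $2\cdot64^h$ vertices. By (3) and (4),

$$
\tfrac12I\preceq Q\preceq\tfrac32I,\qquad \|Q\|_1\le4,\qquad \|Q^{-1}e_o\|_1\ge2^h.
$$

Put $\eta=(2-R)/16$ and $v=(1,-1,0)^T$. Use one off-support covariate $k$, with

$$
A=(1-\eta)J_3\otimes I+\eta I_3\otimes Q,\qquad b=\Sigma_{Sk}=\eta\,v\otimes e_o.
$$

The matrix $A$ has unit diagonal and spectrum in $[\eta/2,3]$, and $\|b\|_2^2=2\eta^2$. Since $\eta\le1/16$, every vector $z$ and scalar $y$ satisfy

$$
z^TAz+2y\,b^Tz+y^2\ge\Big(\frac\eta2-4\eta^2\Big)\|z\|_2^2+\frac{y^2}2\ge\frac\eta4\big(\|z\|_2^2+y^2\big).
$$

Also $\|\Sigma\|_2\le3+\|b\|_2\le4$. Hence $\operatorname{cond}(\Sigma)\le256/(2-R)$, and we may take $C(R)=768$.

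A sum of three numbers with magnitudes in $[1,R]$ has absolute value at least $2-R=16\eta$. Each on-support score is therefore at least $(1-\eta)16\eta-4R\eta\ge7\eta$. The off-support score is at most $2R\eta\le4\eta$, so (1) holds with $\delta=0$.

Finally, $J_3v=0$ gives $A^{-1}b=v\otimes Q^{-1}e_o$. Thus $L_S(\Sigma)\ge2^{h+1}$. ∎

### B.5 Other proofs

*Proof of Lemma 1.* Since $\|A\|_1<2$, we have $u_j(Au)_j>0$ for every sign vector $u$ and every $j\in S$. Fix $k\notin S$, put $w=A^{-1}\Sigma_{Sk}$, and let $u$ have the signs of $w$. Then (1) gives

$$
\|w\|_1\min_j|(Au)_j|\le w^TAu=\Sigma_{kS}u<\min_j|(Au)_j|.
$$

Hence $\|w\|_1<1$.

The vectors in $B_{S,R}$ with a given sign pattern form a connected set, on which $(\Sigma\beta)_j$ never vanishes. So $(\Sigma\beta)_j$ has the sign of $\beta_j$ throughout $B_{S,R}$. When $\beta_j=1$, condition (1) therefore gives $(\Sigma_{Sj}\pm\Sigma_{Sk})^T\beta_S>0$. Choosing $\beta_i=-R\operatorname{sign}(\Sigma_{ij}\pm\Sigma_{ik})$ for $i\in S\setminus\{j\}$ proves (2). ∎

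*Proof of Proposition 1.* Fix a set $T$ of size $s-1$ and a sign vector $u$ supported on $T$. Put $v=\Sigma u$. For distinct $j,k\notin T$, recovery of the two vectors $u\pm e_j$ gives

$$
|v_j\pm1|>|v_k\pm\Sigma_{jk}|.
$$

Add these two inequalities and use $|x+y|+|x-y|=2\max\{|x|,|y|\}$. The result is $\max\{|v_j|,1\}>|v_k|$.

There are at least two indices outside $T$. Taking $k$ to maximize $|v_k|$ among them shows that $\|v_{T^c}\|_\infty<1$. Since the signs were arbitrary,

$$
\sum_{i\in T}|\Sigma_{ik}|<1\qquad\text{whenever }|T|=s-1\text{ and }k\notin T.
$$

Thus $\|\Sigma_{SS}\|_1<2$ for every $S$ of size $s$, and Lemma 1 applies. ∎
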